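# The Exact Bias Threshold for Distributed Fixed Point Seeking of Non-Expansive Operators in $\ell_p$ Norms, $1<p\le\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much state-dependent bias a network can tolerate when it seeks a fixed point of a sum-separable non-expansive operator under bounded heterogeneity. The operator need not be conservative. Non-expansiveness, bias and residual are measured in the same $\ell_p$ norm, $1<p\le\infty$, and the squared bias is at most $\beta^2+P\|x-\mathcal T_i(x)\|^2$. We show that the threshold is $P=R_p^{-2}$, where $R_p\in[1,2]$ is an explicit geometric constant that equals one only for $p=2$. Below the threshold, a number of compressed network evaluations independent of the dimension $n$ brings the best evaluated point arbitrarily close to an explicit error floor. This number is quasi-polynomial in the inverse accuracy for $p<\infty$ and quadratic for $p=\infty$, for any fixed relative margin above the floor. Above the threshold, every randomized algorithm needs $e^{\Omega(n)}$ oracle calls, even for affine operators. For identical agents, the floor is optimal including its constant.

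## 1. Introduction

Many network problems ask for a fixed point of an average of privately held operators (Li and Xie, 2020). Agents often evaluate these operators with a systematic error proportional to the residual. The basic question is how large the proportionality constant may be.

For Euclidean optimization, relative squared bias $P<1$ is enough (Ajalloeian and Stich, 2020). Hashemi (2025) carries this condition to fixed point iterations, and Li et al. (2026) to networks with compressed and intermittent communication. Both treat conservative operators, whose residual is the gradient of a surrogate function, and both measure errors in the Euclidean norm.

These restrictions exclude much of fixed point theory. Operators arising from games and splitting methods are generally not conservative, and Bellman operators are naturally non-expansive in the maximum norm. Without a surrogate function, the Krasnosel'skiĭ–Mann (KM) iteration can fail for every $P>0$. For a planar rotation through a small angle, a small relative error removes the radial part of the residual, and then no KM step approaches the fixed point.

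Existing results do not settle this case. Analyses of inexact iterations in normed spaces bound the residual through accumulated evaluation errors (Bravo et al., 2019; Lee, 2026). Vasin and Gasnikov (2026) prove that relative errors slow down Euclidean convex minimization, but that problem remains tractable for all $P<1$. To our knowledge, no exact bias threshold has been published for non-Euclidean fixed point problems.

The contributions are as follows.

1. For every uniformly smooth and uniformly convex norm with moduli of power type, Theorem 1 shows that $P<R^{-2}$ suffices, where $R$ is the radial constant of the norm. The number of evaluations is dimension-free and quasi-polynomial in the inverse accuracy. For contractions, the dependence on the accuracy is logarithmic. Theorem 2 treats the maximum norm.

2. Theorem 3 shows that the threshold is exact for every $\ell_p$ norm with $1<p\le\infty$. For $p<\infty$, it remains exact for contractions whose factor is a constant sufficiently close to one. For identical agents and non-expansive operators, the optimal floor is $R_p\beta/\sqrt{1-R_p^2P}$.

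3. The main tool replaces the surrogate function. It is a deterministic online strategy with small regret against all non-expansive maps at once (Lemma 6). We apply it across scales so that its losses do not compound (Lemma 7).

Section 2 formulates the problem. Section 3 gives the algorithms and theorems, Section 4 evaluates the constants, and Section 5 concludes. The remaining proofs are in Section 6.

*Notations:* $\|\cdot\|$ is a norm on $\mathbb R^n$, $n\ge2$, and $\|\cdot\|_*$ is its dual. For $w\ne0$, $J(w)$ is a functional with $\|J(w)\|_*=1$ and $\langle J(w),w\rangle=\|w\|$, and $J(0)=0$. The map $J_*$ is defined likewise for the dual norm. We normalize $\|x\|_p=(\frac1n\sum_l|x_l|^p)^{1/p}$, write $\bar x=\frac1n\sum_lx_l$, and set $q=p/(p-1)$. The all-ones vector is $\mathbf 1$, and $[A]=\{1,\dots,A\}$.

## 2. Preliminaries and Problem Formulation

### 2.1 Geometry of the Norm

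The *radial constant* of the norm is
$$
\sup\big\{\|h-\langle\phi,h\rangle v\|:\ \|h\|\le1,\ \|v\|=\|\phi\|_*=\langle\phi,v\rangle=1\big\}.
$$
It lies in $[1,2]$. Throughout, $R\in[1,2]$ is an upper bound on it. Put $R_\infty=2$ and, for $1<p<\infty$,
$$
R_p=\max_{0\le t\le1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{q-1}+(1-t)^{q-1}\big)^{1/q}.\tag{1}
$$
Then $R_2=1$, and an expansion at $t=0$ gives $R_p>1$ for $p\neq2$. The next lemma is due to Franchetti (1990). We include a short proof.

**Lemma 1.** *Let $1<p<\infty$. The radial constant of $\|\cdot\|_p$ is at most $R_p$. Moreover, $R_p$ is the supremum of $\|\xi\|_{L^p}/\|\xi-m_0\|_{L^p}$ over two-valued mean-zero random variables $\xi$ and reals $m_0$.*

*Proof.* On a two-point space with probabilities $t$ and $1-t$, the map $f\mapsto f-\mathbb Ef=(f_1-f_2)(1-t,-t)$ has rank one. Its $L^p$ norm is therefore
$$
\big(t(1-t)^p+(1-t)t^p\big)^{1/p}\big(t^{1-q}+(1-t)^{1-q}\big)^{1/q},
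$$
which equals the expression in (1). This proves the second claim.

Every finitely supported mean-zero law is a mixture of mean-zero laws on at most two points. Hence $\mathbb E|f-\mathbb Ef|^p\le R_p^p\,\mathbb E|f|^p$ on every finite probability space. Given a unit vector $v$, let $f$ take the value $h_l/v_l$ with probability $|v_l|^p/n$. Then $\mathbb Ef=\langle J(v),h\rangle$, so this inequality bounds $h-\langle J(v),h\rangle v$ on the support of $v$. The other coordinates of $h$ are unchanged. ∎

A norm is *$(C_0,\gamma)$-regular*, with $C_0\ge2$ and $\gamma\in(0,1]$, if
$$
\|w+h\|\le\|w\|+\langle J(w),h\rangle+C_0\frac{\|h\|^{1+\gamma}}{\|w\|^\gamma}\qquad(w\ne0),\tag{2}
$$
and the dual norm satisfies the same inequality.

For unit vectors $w,h$ in $\ell_p$, the quantity $\|w+th\|+\|w-th\|-2$ is at most $2t^p/p$ if $p\le2$, and at most $(p-1)t^2$ if $p\ge2$ (see Ball et al., 1994). Since $\|w-th\|\ge1-t\langle J(w),h\rangle$, it follows that $\ell_p$ is regular with $C_0=\max\{p,q\}$ and $\gamma=\min\{p,q\}-1$, in every dimension.

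### 2.2 Problem Formulation

Agent $i\in[N]$ holds an operator $\mathcal T_i:\mathbb R^n\to\mathbb R^n$. Define
$$
\mathcal T=\frac1N\sum_{i=1}^N\mathcal T_i,\qquad F=Id-\mathcal T,\qquad F_i=Id-\mathcal T_i.
$$
Starting from a common point $x^0$, the agents seek a point with small residual $\|F(x)\|$.

### 2.3 Standard Assumptions

The following assumptions all use the norm $\|\cdot\|$, and their constants are known to the agents.

**Assumption 1.** The communication graph is strongly connected.

**Assumption 2.** $\mathcal T$ is $L$-Lipschitz with $L\le1$, and has a fixed point $x^*$ with $\|x^0-x^*\|\le D$.

**Assumption 3.** For all $x$, $\frac1N\sum_i\|\mathcal T_i(x)-\mathcal T(x)\|^2\le\zeta^2$.

**Assumption 4.** Agent $i$ can draw independent samples $\widetilde{\mathcal T}_i(x,\xi_i)$ satisfying
$$
\|\mathbb E\widetilde{\mathcal T}_i(x,\xi_i)-\mathcal T_i(x)\|^2\le\beta^2+P\|F_i(x)\|^2,
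$$
$$
\mathbb E\|\widetilde{\mathcal T}_i(x,\xi_i)-\mathcal T_i(x)\|^2\le\sigma^2+M\|F_i(x)\|^2.
$$

**Remark 1.** Assumptions 3 and 4 are those of Li et al. (2026), read in a general norm. We require neither conservativeness nor bounded residuals. Unlike that work, we require the global operator to be non-expansive. The local operators may be expansive.

### 2.4 Communication-Efficient Scheme

**Assumption 5.** The compressor uses fresh randomness and satisfies $\mathbb E\|\mathcal C(x)/r-x\|^2\le(1-\varphi)\|x\|^2+\delta^2$, with $r>0$ and $\varphi\in(0,1]$.

A *network evaluation* $\mathrm{Eval}(x)$ has three steps.

1. Without communicating, agent $i$ averages $m$ samples of $x-\widetilde{\mathcal T}_i(x,\xi_i)$ to obtain $g_i$.
2. Starting from $\hat g_i=0$, it performs $\ell$ updates $\hat g_i\leftarrow\hat g_i+(s_0/r)\,\mathcal C((g_i-\hat g_i)/s_0)$.
3. The compressed messages are relayed unchanged to all agents, in at most $N-1$ rounds. Every agent obtains $\tilde u=\frac1N\sum_i\hat g_i$.

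Repeated compression follows Huang et al. (2022), and the scaling follows Li et al. (2026). All other steps below are deterministic, so the agents always agree on the next point.

## 3. Main Result

For the upper bounds, assume $R^2P<1$. The *error floor* $\varepsilon_*$ is the unique non-negative solution of
$$
\varepsilon_*=R\sqrt{\beta^2+P(\varepsilon_*+\zeta)^2}.\tag{3}
$$
It exists because the right-hand side is a contraction of $[0,\infty)$. If $\zeta=0$, then $\varepsilon_*=R\beta/\sqrt{1-R^2P}$.

Fix an accuracy $\varepsilon\in(0,D]$, a margin $\vartheta\in(0,1]$ and a failure probability $\nu\in(0,1)$. Put
$$
\bar\varepsilon=\max\{\varepsilon,(1+\vartheta)\varepsilon_*\},\qquad c_0=\vartheta(1-R\sqrt P)/4.
$$
For a run of at most $T$ evaluations, set
$$
\Xi=\frac{6T}{c_0\nu}\Big[\frac\sigma\varepsilon+(1+\sqrt M)\Big(1+\frac\zeta\varepsilon\Big)\Big],
$$
$$
m=\lceil(4C_0\Xi)^{2/\gamma}\rceil,\qquad \ell=\Big\lceil\frac2\varphi\ln\Xi\Big\rceil,\qquad s_0=\frac{\varepsilon\sqrt\varphi}{(1+\delta)\Xi}.\tag{4}
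$$
For the maximum norm, use $m=\lceil(4e(2+\ln n)\Xi)^2\rceil$ instead.

### 3.1 Algorithm Design

The first routine proposes points and receives a functional in reply to each. For $\eta\in(0,1]$, its parameters are
$$
\Lambda_0=\Big(\frac{2C_0}\eta\Big)^{1/\gamma},\quad \mu=\frac\eta{2\Lambda_0},\quad I=\Big\lceil\frac2\mu\ln\frac{32}\eta\Big\rceil,\quad A=\Big\lceil\Big(\frac{128C_0}{\eta\mu}\Big)^{2/\gamma}\Big\rceil,\quad Q=A^I.
$$
Its $Q$ rounds are indexed by the words in $[A]^I$, in lexicographic order. Each round records a functional $\psi$. For a prefix, $\bar\psi(\text{prefix})$ is the mean of $\psi$ over the words with that prefix.

**Algorithm 1: $\mathrm{Probe}(x^\circ,\rho)$.** In round $(a_1,\dots,a_I)$:

1. For each $i\in[I]$, set
$$
\Sigma_i=\sum_{a<a_i}\bar\psi(a_1,\dots,a_{i-1},a),\qquad d_i=\frac{\|\Sigma_i\|_*\,J_*(\Sigma_i)}{\sqrt{\|\Sigma_i\|_*^2+A}}.
$$
2. Set $y=2\sum_{i=1}^I(1+\mu)^{1-i}d_i$. Propose $x^\circ+\rho y$ and receive $\chi$ with $\|\chi\|_*\le1$.
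3. Set $\omega=J(y)$ if $\|y\|>\Lambda_0$, and $\omega=0$ otherwise. Record $\psi=-(\chi+\omega)/2$.

Running learners on nested time scales is borrowed from the swap regret algorithms of Dagan et al. (2024) and Peng and Rubinstein (2024). Those algorithms randomize among the learners. Here the outputs are added, and each learner competes with one increment of a Picard iteration. The link between regret and fixed points goes back to Hazan and Kale (2007).

The second routine is recursive, with maximal depth $K\ge1$. Define
$$
\Lambda(a)=\Big(\frac{8C_0}a\Big)^{1/\gamma},\qquad c=\frac{c_0^2}2,\qquad \theta=\frac c{8\Lambda(c)},\qquad c'=\frac\theta{60}.
$$
Let $B=2^b$ be the least power of two that is at least $8\Lambda(c')/c'$, and put
$$
\tau=\frac\theta{9KB},\qquad \eta=\frac{\tau c'}{48},\qquad \tau_0=1,\qquad \tau_j=\tau\quad(j\ge1).
$$

**Algorithm 2: $\mathrm{Cert}(z,k)$.** If $k=0$, compute $\tilde u=\mathrm{Eval}(z)$ and return $(J(\tilde u),\|\tilde u\|/c_0)$. If $1\le k\le K$:

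1. Set $s=2^k$, $\lambda=\theta/s$, $\kappa_j=1-2^j\lambda$ and $j_0=\max\{k-b,0\}$.
2. Let $V$ be twice the second output of $\mathrm{Cert}(z,k-1)$.
3. Compute $\overline\Psi=\mathrm{Expand}(z,sV,j_0)$.
4. Return
$$
\hat\phi=\frac1{10}\Big((1-\theta)\overline\Psi-2\sum_{j=0}^{j_0}\tau_j\kappa_j\mathsf A_j[\omega]\Big),\qquad \hat W=3\,\mathsf A_0\Big[W+\frac{\|x-z\|}s\Big].
$$

The subroutine $\mathrm{Expand}(x^\circ,\rho,j)$ uses the values $z,s,V$ of the current call and runs $\mathrm{Probe}(x^\circ,\rho)$. Each proposed point $x$ is a *node of level $j$*, and is processed as follows.

- Compute $(\phi,W)=\mathrm{Cert}(x,j)$.
- Set $(a,t,Z)=(c,s,W)$ if $j=0$, and $(a,t,Z)=(c',s/B,W+BV)$ if $j\ge1$.
- Set $\omega=J(x-z)$ if $\|x-z\|>\Lambda(a)tZ$, and $\omega=0$ otherwise. Put $\chi=\phi+2\omega$.
- Set $\Psi=\chi$ if $j=0$, and $\Psi=\tau\chi+\mathrm{Expand}(x,2^jW,j-1)$ if $j\ge1$.
- Reply $\Psi/6$ to Probe.

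Expand returns the mean of its $Q$ values of $\Psi$. In step 4, $\mathsf A_j$ is the mean over all level-$j$ nodes of the current call, excluding nodes created inside nested calls of Cert.

Since $\|\chi\|_*\le3$ and $K\tau\le1$, we always have $\|\Psi\|_*\le6$ and $\|\hat\phi\|_*\le1$.

### 3.2 Surrogate Operators

The analysis uses the classical regularized fixed points of Browder (1967). For $k\ge0$ and $z\in\mathbb R^n$, let $y$ be the unique solution of $y=2^{-k}z+(1-2^{-k})\mathcal T(y)$. Define
$$
\mathcal T^{[k]}(z)=\mathcal T(y),\qquad F^{[k]}(z)=F(y).
$$
Then $z=\mathcal T^{[k]}(z)+2^kF^{[k]}(z)$, $F^{[0]}=F$ and $F^{[k]}(x^*)=0$.

**Lemma 2.** *Under Assumption 2:*

*(a) If $(v,u)=(\mathcal T(y),F(y))$ and $(v',u')=(\mathcal T(y'),F(y'))$, then $\|v'-v\|\le\|v'-v+t(u'-u)\|$ for all $t\ge1$.*

*(b) $\mathcal T^{[k]}$ is non-expansive, and $F^{[k]}$ is $2^{1-k}$-Lipschitz.*

*(c) If $z'=z+(2^j-2^k)F^{[k]}(z)$ with $j,k\ge0$, then $\mathcal T^{[j]}(z')=\mathcal T^{[k]}(z)$ and $F^{[j]}(z')=F^{[k]}(z)$.*

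*Proof.* For $t=1$, (a) is non-expansiveness, and convexity in $t$ extends it to $t\ge1$. Taking $t=2^k$ gives (b). In (c), both sides are defined by the same $y$. ∎

Call $(\phi,W)$ an *$a$-certificate* for a vector $u$ if
$$
\|\phi\|_*\le1,\qquad \|u\|\le W,\qquad \langle\phi,u\rangle\ge aW.
$$
In particular, $W\le\|u\|/a$.

The condition $R^2P<1$ ensures that an evaluation with residual above $\bar\varepsilon$ gives a $c$-certificate for $F(x)$. From such evaluations, Algorithm 2 builds a $c'$-certificate for $F^{[k]}(z)$, with $c'$ independent of $k$. The quality does not decay because the intermediate certificates have the small weight $\tau$ and only pay for the regret of Probe. Since $F^{[k]}(x^0)\to0$, this forces some evaluation to have a small residual.

### 3.3 Convergence Analysis

**Theorem 1.** *Let Assumptions 1–5 hold in a $(C_0,\gamma)$-regular norm with radial constant at most $R$, and let $R^2P<1$. There is a constant $C$, depending only on $C_0$, $\gamma$ and $c_0$, such that the following statements hold with the parameters (4).*

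*(a) With $K=\lceil\log_2(D/(c'\varepsilon))\rceil$, the call $\mathrm{Cert}(x^0,K)$ makes at most*
$$
T=\exp\big(C\ln^{3+1/\gamma}(3D/\varepsilon)\big)
$$
*network evaluations. With probability at least $1-\nu$, some evaluated point satisfies*
$$
\|x-\mathcal T(x)\|\le\max\{\varepsilon,(1+\vartheta)\varepsilon_*\},\tag{5}
$$
*and the evaluated point with the smallest $\|\tilde u\|$ has residual at most $2\bar\varepsilon/c_0$.*

*(b) If $L<1$, a restarted version has the same guarantees with*
$$
T=\exp\Big(C\ln^{3+1/\gamma}\frac3{1-L}\Big)\ln\frac{3D}\varepsilon.
$$

The proof is in Appendix 6.2. The maximum norm is not regular, but it admits a simpler method.

**Theorem 2.** *Let Assumptions 1–5 hold in the maximum norm, let $P<1/4$, and take $R=2$. With $\lambda=c_0\varepsilon/(4D)$ and $\alpha=c_0\varepsilon/28$, iterate*
$$
x^{t+1}=x^t-\alpha\,\mathrm{sign}\big(\mathrm{Eval}(x^t)+\lambda(x^t-x^0)\big).
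$$
*Then the residual guarantees of Theorem 1(a) hold with $T=\lfloor224D^2/(c_0\varepsilon)^2\rfloor+1$.*

The proof is in Appendix 6.3.

The next theorem applies to every randomized algorithm that accesses the operators only through the oracle. Computation and communication are unlimited, and output points count as queries.

**Theorem 3.** *Let $1<p\le\infty$ and $\varepsilon>0$, and suppose that*
$$
\varepsilon^2<R_p^2(\beta^2+P\varepsilon^2).\tag{6}
$$
*There is $c_1>0$ such that, for all large $n$, there is a random instance satisfying Assumptions 2–4 in $\|\cdot\|_p$, with $x^0=0$, $D=2\varepsilon$, $\zeta=0$ and a deterministic oracle, that has the following properties.*

*(a) The operator is affine and conservative. Any algorithm with $T$ queries finds a point of residual at most $\varepsilon$ with probability at most $Te^{-c_1n}$.*

*(b) If $p<\infty$ and $P>R_p^{-2}$, the same probability bound holds with $\beta=0$ for a family of contractions whose factor $L<1$ depends only on $p$ and $P$.*

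The proof is in Appendix 6.4.

**Remark 2.** If $P>R_p^{-2}$, then (6) holds for every $\varepsilon$. If $P<R_p^{-2}$, it reads $\varepsilon<R_p\beta/\sqrt{1-R_p^2P}$. Together with Lemma 1, Theorems 1–3 therefore identify the threshold and, for $\zeta=0$, the floor for the best evaluated point. Since $R\le2$, the condition $P<1/4$ suffices in every regular norm.

**Remark 3.** The obstruction concerns the number of queries. If $\beta=\zeta=0$ and $P<1$, a deterministic oracle reveals each residual up to a constant factor. Searching a net then succeeds with $e^{O(n)}$ queries for fixed $D/\varepsilon$. Thus the order of the exponent in Theorem 3 is correct for $R_p^{-2}<P<1$.

## 4. Numerical Examples

The following rounded values come from (1). No simulation is involved.

| $p$ | $2$ | $3$ or $3/2$ | $4$ or $4/3$ | $\infty$ |
|---|---|---|---|---|
| $R_p$ | 1 | 1.096 | 1.212 | 2 |
| Threshold $R_p^{-2}$ | 1 | 0.833 | 0.681 | 0.25 |

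To illustrate the obstruction in the maximum norm, let $g$ equal $9$ on a random tenth of the coordinates and $-1$ elsewhere. The averaging operator $\mathcal T(x)=\bar x\mathbf 1-g$ has the fixed point $-g$. An oracle that reports $\bar x\mathbf 1-4\cdot\mathbf 1$ makes an error of norm $5$ and reveals nothing about $g$. For large $n$, a point chosen independently of $g$ is exponentially unlikely to have a residual noticeably below $9$. Hence any $P>25/81$ allows the oracle to hide the fixed point.

## 5. Conclusion

For non-expansive operators in $\ell_p$, $1<p\le\infty$, the value $P=R_p^{-2}$ separates a dimension-free number of evaluations from an exponential one. Among these norms, the condition $P<1$ is sufficient only for $p=2$.

Algorithm 2 establishes a complexity bound, and its constants are too large for direct use. We do not claim optimality of the dependence on $\varepsilon$ or of the heterogeneity term in (3). The norm $\ell_1$ and the boundary case $P=R_p^{-2}$ with $\beta=0$ are not settled here.

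## 6. Appendix

### 6.1 Useful Lemmas

The first lemma is a standard potential argument (compare Srebro et al., 2011).

**Lemma 3.** *Let the norm be $(C_0,\gamma)$-regular.*

*(a) Let $\psi_1,\dots,\psi_A$ lie in the dual unit ball, and compute $d_a$ from $\sum_{a'<a}\psi_{a'}$ as in Algorithm 1. Then, for every $d$ with $\|d\|\le1$,*
$$
\frac1A\sum_a\langle\psi_a,d-d_a\rangle\le2C_0A^{-\gamma/2}.
$$

*(b) If $Y_1,\dots,Y_m$ are independent and centered with $\mathbb E\|Y_l\|^2\le v^2$, then $\mathbb E\|\frac1m\sum_lY_l\|\le2C_0m^{-\gamma/2}v$.*

*Proof.* For $a>0$, the function $f(t)=\sqrt{t^2+a^2}$ satisfies $f''\le1/a$ and $0\le f'(t)\le(t/a)^\gamma$ on $[0,\infty)$. By (2),
$$
f(\|w+h\|)\le f(\|w\|)+f'(\|w\|)\langle J(w),h\rangle+C_0a^{-\gamma}\|h\|^{1+\gamma}+\frac{\|h\|^2}{2a}.
$$
For (a), sum the dual version along the partial sums of the $\psi$'s, with $a=\sqrt A$. The mean regret is at most $\frac32A^{-1/2}+C_0A^{-\gamma/2}\le2C_0A^{-\gamma/2}$. For (b), normalize $v=1$, take $a=\sqrt m$, sum, and take expectations. The linear terms vanish. ∎

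Part (b) uses (2) only for the primal norm. The maximum norm is within a factor $e$ of $\|\cdot\|_{2+\ln n}$, which satisfies (2) with $\gamma=1$ and $C_0=2+\ln n$. So (b) holds for the maximum norm with the bound $2e(2+\ln n)m^{-1/2}v$.

**Lemma 4.** *With probability at least $1-\nu$, all of the at most $T$ evaluations satisfy*
$$
R\|\tilde u-F(x)\|\le(1-c_0)\max\{\|F(x)\|,\bar\varepsilon\}.\tag{7}
$$

*Proof.* Condition on the past and put $\varrho=\max\{\|F(x)\|,\bar\varepsilon\}$. Assumption 3 gives $(\frac1N\sum_i\|F_i(x)\|^2)^{1/2}\le\varrho+\zeta$. By Assumption 4 and (3),
$$
R\Big\|\frac1N\sum_i\mathbb Eg_i-F(x)\Big\|\le R\sqrt{\beta^2+P(\varrho+\zeta)^2}\le\varepsilon_*+R\sqrt P(\varrho-\varepsilon_*)\le(1-2c_0)\varrho,
$$
where the last step uses $\varrho-\varepsilon_*\ge\vartheta\varrho/2$.

Let $v_i=\sigma+\sqrt M\|F_i(x)\|$. The centered samples have second moment at most $4v_i^2$, so Lemma 3(b) gives $\mathbb E\|g_i-\mathbb Eg_i\|\le v_i/\Xi$. Iterating Assumption 5 gives
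$$
\mathbb E\|\hat g_i-g_i\|^2\le(1-\varphi)^\ell\,\mathbb E\|g_i\|^2+s_0^2\delta^2/\varphi.
$$
Thus $\mathbb E\|\hat g_i-g_i\|\le(\|F_i(x)\|+v_i+\varepsilon)/\Xi$.

After averaging over $i$, the sampling and compression errors together have expected norm at most $c_0\nu\varrho/(2T)$. By Markov's inequality, their norm exceeds $c_0\varrho/2$ with probability at most $\nu/T$. Since $R\le2$, a union bound proves (7). ∎

**Lemma 5.** *If $u\ne0$ and $R\|u-\tilde u\|\le(1-c_0)\|u\|$, then $(J(\tilde u),\|\tilde u\|/c_0)$ is a $c$-certificate for $u$.*

*Proof.* We have $c_0\|u\|\le\|\tilde u\|\le2\|u\|$. Put $e=u-\tilde u$, $\phi=J(\tilde u)$, $v=\tilde u/\|\tilde u\|$ and $\Pi h=h-\langle\phi,h\rangle v$. Then $\Pi u=\Pi e$ has norm at most $R\|e\|$.

Suppose $\langle\phi,u\rangle\le0$. Then $u=e+\|\tilde u\|v$ lies on the segment from $e$ to $\Pi e=e+(\|\tilde u\|-\langle\phi,u\rangle)v$. This gives $\|u\|\le R\|e\|$, a contradiction.

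Hence $\langle\phi,u\rangle>0$ and $\|u\|\le\langle\phi,u\rangle+R\|e\|$. It follows that $\langle\phi,u\rangle\ge c_0\|u\|\ge c\|\tilde u\|/c_0$. ∎

**Lemma 6.** *Let $x_1,\dots,x_Q$ be the proposals of $\mathrm{Probe}(x^\circ,\rho)$, and let $\chi_1,\dots,\chi_Q$ be arbitrary replies in the dual unit ball. If $Id-G$ is non-expansive and $\|y^\circ-x^\circ\|\le\rho$, then*
$$
\frac1Q\sum_{t=1}^Q\langle\chi_t,G(x_t)-G(y^\circ)\rangle\le\eta\rho.
$$

*Proof.* The case $\rho=0$ is trivial. Otherwise, translate and rescale so that $x^\circ=0$ and $\rho=1$. Define
$$
S(y)=y-\frac{G(y)-G(y^\circ)+\mu y}{1+\mu}.
$$
This map is $(1+\mu)^{-1}$-Lipschitz, and $\|S(0)\|\le2$.

Put $r_i=2(1+\mu)^{1-i}$. In a given round, let $y_i=\sum_{i'\le i}r_{i'}d_{i'}$, so that $y_0=0$ and $y_I=y$. Set $\Delta_1=S(0)$ and $\Delta_{i+1}=S(y_i)-S(y_{i-1})$. Then $\|\Delta_i\|\le r_i$ and
$$
S(y)-y=\sum_{i=1}^I(\Delta_i-r_id_i)+\Delta_{I+1}.
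$$
The vector $\Delta_i$ is constant on rounds with the same prefix $(a_1,\dots,a_{i-1})$. The vector $d_i$ is constant on rounds with the same prefix $(a_1,\dots,a_i)$. Within each prefix of length $i-1$, apply Lemma 3(a) to the $A$ block means of $\psi$, with comparator $\Delta_i/r_i$. The mean of $\langle\psi,S(y)-y\rangle$ over all rounds is then at most
$$
2C_0A^{-\gamma/2}\sum_{i=1}^Ir_i+r_{I+1}\le\frac{\eta\mu}{64}\cdot\frac4\mu+\frac\eta{16}=\frac\eta8.
$$
Since $2(1+\mu)\le4$, the mean of $\langle\chi+\omega,G(y)-G(y^\circ)+\mu y\rangle$ is at most $\eta/2$.

It remains to show that, in every round,
$$
\langle\omega,G(y)-G(y^\circ)\rangle+\mu\langle\chi+\omega,y\rangle\ge-\eta/2.
$$
If $\|y\|\le\Lambda_0$, then $\omega=0$ and the left side is at least $-\mu\Lambda_0=-\eta/2$. Otherwise $\langle\chi+\omega,y\rangle\ge0$. In that case, non-expansiveness of $Id-G$ and (2) give
$$
\langle\omega,G(y)-G(y^\circ)\rangle\ge\|y\|-\langle\omega,y^\circ\rangle-\|y-y^\circ\|\ge-C_0\Lambda_0^{-\gamma}=-\eta/2.\qquad∎
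$$

**Lemma 7.** *For $0\le k\le K$, the call $\mathrm{Cert}(z,k)$ makes at most $(3Q)^k$ evaluations. If each evaluation yields a $c$-certificate for the residual at its point, then the call returns a $c'$-certificate for $F^{[k]}(z)$.*

*Proof.* There are at most $Q^{k-j}$ nodes of level $j$. The evaluation counts therefore satisfy $n_0=1$ and $n_k\le n_{k-1}+\sum_{j<k}Q^{k-j}n_j$. Induction gives $n_k\le(3Q)^k$.

We prove the second claim by induction on $k$. It holds for $k=0$ because $c'\le c$. Let $k\ge1$, and write $u=F^{[k]}(z)$ and $v=\mathcal T^{[k]}(z)=z-su$.

*Step 1: the norm estimates.* Lemma 2(b,c) gives $\|u\|\le2\|F^{[k-1]}(z)\|$ and $\|F^{[k-1]}(z)\|\le3\|u\|$. By the induction hypothesis,
$$
\|u\|\le V\le6\|u\|/c'.\tag{8}
$$
For any $x$, we have $F^{[k]}(x+(s-1)F(x))=F(x)$. Hence $\|u\|\le3\|F(x)\|+2\|x-z\|/s$. Averaging over level $0$ yields
$$
\|u\|\le\hat W.\tag{9}
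$$

*Step 2: the gain at a node.* For $j\le k$, define
$$
H_j(x)=F^{[j]}(x)+\lambda\big(\mathcal T^{[j]}(x)-z\big)=\kappa_jF^{[j]}(x)+\lambda(x-z).
$$
Here $\kappa_j\in[1/2,1]$ and $H_k(z)=(1-\theta)u$.

Consider a node $x$ of level $j$, with its triple $(a,t,Z)$. Put $w=x-z$, $u'=F^{[j]}(x)$ and $v'=x-2^ju'$. The pair $(\phi,W)$ is an $a$-certificate for $u'$. Moreover,
$$
v'-v+t(u'-u)=w+h,\qquad h=(t-2^j)u'+(s-t)u.
$$
For both types of node, the parameter choices and (8) give
$$
2^j\le t\le s,\qquad \|h\|\le tZ,\qquad \lambda t\Lambda(a)\le a/8.
$$
If $\|w\|>\Lambda(a)tZ$, then $\omega=J(w)$. By Lemma 2(a) and (2),
$$
\|w\|+\langle\omega,h\rangle-t\langle\omega,u'-u\rangle=\langle\omega,v'-v\rangle\le\|w+h\|\le\|w\|+\langle\omega,h\rangle+\frac{atZ}8.
$$
Thus $\langle\omega,u'-u\rangle\ge-aZ/8$. Also $\langle\chi,w\rangle\ge\|w\|$.

Otherwise $\omega=0$, and $\lambda\langle\chi,w\rangle\ge-\lambda\|w\|\ge\lambda\|w\|-aZ/4$.

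In both cases,
$$
\langle\chi,H_j(x)\rangle-2\kappa_j\langle\omega,u\rangle\ge\frac a2W+\lambda\|w\|-\frac a4Z\ge
\begin{cases}\theta\,(W+\|w\|/s),&j=0,\\[2pt] \frac{c'}4(W-BV),&j\ge1.\end{cases}\tag{10}
$$

*Step 3: the loss between levels.* The map $Id-2^jH_j=\kappa_j\mathcal T^{[j]}+2^j\lambda z$ is non-expansive. Suppose that $j<i\le k$ and $\|F^{[i]}(x)\|\le W$. By Lemma 2(c), the point $y^\circ=x+(2^j-2^i)F^{[i]}(x)$ satisfies $H_j(y^\circ)=H_i(x)$ and $\|y^\circ-x\|\le2^iW$.

Let $x_l$ be the level-$j$ nodes of $\mathrm{Expand}(x,2^iW,j)$, with functionals $\Psi_l$. Lemma 6 with $G=2^jH_j$ gives
$$
\Big\langle\frac1Q\sum_l\Psi_l,H_i(x)\Big\rangle\ge\frac1Q\sum_l\langle\Psi_l,H_j(x_l)\rangle-6\eta\,2^{i-j}W.
$$
Apply this at $z$ with $(i,j,W)=(k,j_0,V)$, and then at every node of positive level. By the definition of $\Psi$,
$$
(1-\theta)\langle\overline\Psi,u\rangle\ge\sum_{j=0}^{j_0}\tau_j\mathsf A_j\big[\langle\chi,H_j(x)\rangle\big]-12\eta\sum_{j=1}^{j_0}\mathsf A_j[W]-6\eta BV.\tag{11}
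$$

*Step 4: the balance.* Insert (10) into (11). Since $12\eta=\tau c'/4$, the terms $\mathsf A_j[W]$ with $j\ge1$ cancel. Using $j_0+1\le K$, then (8), then (9), we obtain
$$
10\langle\hat\phi,u\rangle\ge\frac\theta3\hat W-\frac{K\tau c'B}4V\ge\frac\theta3\hat W-\frac\theta6\|u\|\ge\frac\theta6\hat W.
$$
Together with (9), this shows that $(\hat\phi,\hat W)$ is a $c'$-certificate. ∎

### 6.2 Proof of Theorem 1

The constants $c,\theta,c',B$ depend only on $C_0,\gamma,c_0$, and $\eta$ is a constant multiple of $1/K$. Hence $\ln Q=I\ln A=O(K^{1+1/\gamma}\ln^2(2K))$, and so $(3Q)^K\le\exp(O(K^{3+1/\gamma}))$.

Work on the event of Lemma 4, and suppose that every evaluated point has residual above $\bar\varepsilon$. Then Lemmas 5 and 7 apply. In a call $\mathrm{Cert}(z,K)$, let $z^+$ be the level-$0$ node with the smallest $W$. Since $F^{[K]}(x^*)=0$, Lemma 2(b) gives
$$
\|F(z^+)\|\le\frac{\hat W}3\le\frac{\|F^{[K]}(z)\|}{3c'}\le\frac{\|z-x^*\|}{c'2^K}.\tag{12}
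$$

(a) For $z=x^0$, the right side of (12) is at most $\varepsilon$. This is a contradiction, and (5) follows.

(b) Take $K=\lceil\log_2(2/(c'(1-L)))\rceil$. Starting from $x^0$, repeat the step $z\leftarrow z^+$ a total of $\lceil\log_2(2D/\varepsilon)\rceil$ times. Since $\|z-x^*\|\le\|F(z)\|/(1-L)$, each step at least halves the residual by (12). As $\|F(x^0)\|\le2D$, we again reach a contradiction.

Finally, (7) gives $\|\tilde u\|\le2\bar\varepsilon$ at a point satisfying (5). At any point with residual above $\bar\varepsilon$, it gives $\|\tilde u\|\ge c_0\|F(x)\|$. This proves the bound for the selected point. ∎

### 6.3 Proof of Theorem 2

Work on the event of Lemma 4, and suppose that every evaluated point has residual above $\bar\varepsilon$. Put $H(x)=F(x)+\lambda(x-x^0)$. Non-expansiveness gives
$$
\lambda\|x-x^*\|\le\|H(x)-H(x^*)\|\le\|H(x)\|+\lambda D,
$$
and therefore $\|F(x)\|\le2\|H(x)\|+2\lambda D$. By (7), the evaluation error $e^t$ satisfies
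$$
\|H(x^t)\|\ge\|e^t\|+c_0\varepsilon/2-\lambda D=\|e^t\|+7\alpha.
$$

One step changes each coordinate of $\mathcal T$ by at most $\alpha$. If a coordinate of $H(x^t)$ exceeds $\|e^t\|+3\alpha$ in modulus, its sign is observed correctly. It then moves toward zero by between $\lambda\alpha$ and $3\alpha$. Every other coordinate ends with modulus at most $\|e^t\|+6\alpha$.

Thus $\|H(x^{t+1})\|\le\|H(x^t)\|-\lambda\alpha$. This cannot continue for $T$ steps, because $T\lambda\alpha>2D\ge\|H(x^0)\|$. The selected point is handled as in Appendix 6.2. ∎

### 6.4 Proof of Theorem 3

In this subsection, $\|\cdot\|=\|\cdot\|_p$.

**Lemma 8.** *Let $0<\iota\le1/5$. There are $m_0\in\mathbb R$ and $c_1>0$ such that, for all large $n$, some random vector $g$ always satisfies*
$$
\bar g=0,\qquad \|g\|\le1+\iota,\qquad \|g-m_0\mathbf 1\|\le R_p^{-1}+\iota,
$$
*and $\Pr(\|w+g\|\le1-\iota)\le e^{-c_1n}$ for every fixed $w$ with $\bar w=0$.*

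*Proof.* Put $\iota'=\iota/4$. Choose a two-valued mean-zero variable $\xi$ and a real $m_0$ with $\|\xi\|_{L^p}=1$ and $\|\xi-m_0\|_{L^p}\le R_p^{-1}+\iota'$. For $p<\infty$, these exist by Lemma 1. For $p=\infty$, let $\xi=1$ with a small probability $t$, let $\xi=-t/(1-t)$ otherwise, and take $m_0=1/2$.

Let $h$ have independent coordinates distributed as $\xi$. We claim that
$$
\Pr(\|w+h\|<1-\iota')\le e^{-2c_1n}\tag{13}
$$
for some $c_1>0$, uniformly over $w$ with $\bar w=0$.

Suppose $p<\infty$. The function $f(a)=\mathbb E|a+\xi|^p$ is convex and differentiable, with $f(0)=1$. Hence $Y_l=|w_l+h_l|^p-f'(0)w_l$ has mean at least one. Since $p>1$, we have $Y_l\ge1$ surely whenever $|w_l|$ exceeds a fixed constant. The remaining $Y_l$ are uniformly bounded. As $\frac1n\sum_lY_l=\|w+h\|^p$, Hoeffding's inequality gives (13).

Suppose $p=\infty$. The event in (13) is empty if $\|w\|\ge2$. Otherwise, $\bar w=0$ implies that at least $\iota'n/3$ coordinates satisfy $w_l\ge-\iota'$. The event requires $h_l\ne1$ at all of them, which proves (13).

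For large $n$, the inequalities
$$
|\bar h|\le\iota',\qquad \|h\|\le1+\iota',\qquad \|h-m_0\mathbf 1\|\le R_p^{-1}+2\iota'
$$
hold together with probability at least $1/2$. Condition on them and set $g=h-\bar h\mathbf 1$. The conditioning at most doubles the probability in (13), which completes the proof. ∎

Now fix a small $\iota$ and a number $\mu\in[0,1/2]$, both to be chosen below. Give every agent the operator
$$
\mathcal T(x)=(1-\mu)\bar x\mathbf 1-a(x)g,\qquad a(x)=\frac\varepsilon{1-2\iota}+\frac{\mu|\bar x|}\iota.
$$
It has the fixed point $-a(0)g$, whose norm is at most $2\varepsilon$.

Call $x$ *revealing* if $\|F(x)\|\le(1-2\iota)a(x)$. Every point of residual at most $\varepsilon$ is revealing. At a revealing point, the oracle returns $\mathcal T(x)$. Elsewhere it returns
$$
(1-\mu)\bar x\mathbf 1-a(x)m_0\mathbf 1,\tag{14}
$$
which does not depend on $g$.

Since $F(x)=(x-\bar x\mathbf 1)+a(x)g+\mu\bar x\mathbf 1$ and $\mu|\bar x|\le\iota a(x)$, a revealing point satisfies
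$$
\Big\|\frac{x-\bar x\mathbf 1}{a(x)}+g\Big\|\le1-\iota.
$$
By Lemma 8, any fixed point of $\mathbb R^n$ chosen in advance is revealing with probability at most $e^{-c_1n}$.

Run the algorithm against the answers (14) alone. Its queries are then independent of $g$, so with probability at least $1-Te^{-c_1n}$ none is revealing. On that event, the run coincides with the true run. This proves the probability bound.

It remains to check the assumptions. Assumption 4 holds, with $\sigma=\beta$ and $M=P$, provided that for all $x$,
$$
(R_p^{-1}+\iota)^2a(x)^2\le\beta^2+P(1-2\iota)^2a(x)^2.\tag{15}
$$

(a) Take $\mu=0$. The operator is affine with a symmetric linear part, so it is conservative. It is non-expansive because $|\bar x|\le\|x\|$. By (6), inequality (15) holds for small $\iota$.

(b) Choose $\iota$ with $R_p^{-1}+\iota\le\sqrt P(1-2\iota)$. Then (15) holds with $\beta=0$. For two points $x,y$, put $d=\bar x-\bar y$. Then
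$$
\mathcal T(x)-\mathcal T(y)=(1-\mu)d\,\mathbf 1-(a(x)-a(y))g,\qquad |a(x)-a(y)|\le\mu|d|/\iota.
$$
Since $\langle J(\mathbf 1),g\rangle=\bar g=0$, the first-order term in (2) vanishes. Therefore
$$
\|\mathcal T(x)-\mathcal T(y)\|\le\big(1-\mu+2C_0(2\mu/\iota)^{1+\gamma}\big)|d|\le(1-\mu/2)\|x-y\|
$$
for a sufficiently small $\mu>0$ that depends only on $p$ and $P$. ∎
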